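# The Value of Hidden Chatting in Distributed Quantization Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chatting network, $N$ sensors exchange messages that the fusion center cannot hear and then each send it one quantized value, from which it estimates a function of their observations. Sun and Goyal found the high-resolution distortion of companding codes whose chat can be reconstructed from these uplink messages. For continuous positive point densities, we extend their formula to codes that pass hidden quantization residuals. We then optimize over all fixed-rate codes with $K$ uplink tuples and $L\le K^{1/(5N)}$ chat transcripts. For this we assume a source density bounded below on a cube and a $C^3$ function with nonvanishing partial derivatives that satisfies a generic curvature condition. Up to factors polylogarithmic in $L$, the least mean squared error is $(KL^\theta)^{-2/N}$. The exponent $\theta$ is $0$ for reconstructible chat, $1/2$ for the best acyclic network, and $(2N-2)/(3N-2)$ for interactive broadcast chat. The bounds match up to constants for interactive chat among $N\ge3$ sensors. They also match for acyclic chat between two sensors, where a Besicovitch-type code attains the optimal order $1/(K\sqrt{L\log 2L})$.

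**Index Terms:** functional quantization, high-resolution theory, interactive communication, noise shaping

## I. Introduction

Links between neighboring sensors are often cheaper than links to a fusion center. A designer therefore needs to know how many uplink bits can be saved by one bit exchanged between sensors. We study this question at blocklength one, when the fusion center wants a scalar function $g$ of the observations and cannot hear the exchange.

Sun and Goyal [1] developed a high-resolution theory of such *chatting* networks. Their main theorem gives the distortion when chat selects each sensor's companding quantizer. To let the fusion center identify the selected codebooks, they require each chat message to be a function of its sender's uplink message and the chat that sender has received. The whole conversation can then be reconstructed from the uplinks. They note that sensors might instead fuse incoming messages with their observations, but do not analyze such codes.

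This paper improves their theorem in two steps.

1. Theorem 1 is an asymptotically exact formula for a larger family of codes, in which sensors also pass on digits of their quantization errors. It holds on every acyclic graph, for Lipschitz $g$ and continuous positive point densities. Omitting the digits gives the formula of [1].
2. Theorem 2, the main result, finds the optimal dependence on the chat rate over all fixed-rate codes, with a converse that assumes no regularity of the encoders. The chat rate may grow with the resolution, up to one fifth of the average uplink rate per sensor. We assume a density bounded below and a generic $C^3$ function with nonvanishing partial derivatives. To leading order, a chat bit is then worth no uplink bits in the architecture of [1], half a bit in the best acyclic network, and $(2N-2)/(3N-2)$ bits with interactive broadcasts.

Section II reviews earlier work and fixes the model. Section III states both theorems and constructs the codes. Section IV applies Theorem 2 to rate allocation, and Section V finds the exact asymptotic optimum for a sum of independent uniform sources. The appendices prove Theorem 1 and the converse.

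## II. Preliminaries

### A. Previous Work

Misra, Goyal and Varshney [2] introduced distributed functional scalar quantization. Within their companding framework, they showed that at fixed rate one chat bit helps no more than one extra uplink bit. Sun and Goyal [1] extended that framework to networks. These are the closest results we know, and neither gives a converse for arbitrary chatting protocols. Cooperating encoders have also been studied at large blocklength [3], [4].

Our codes borrow three ideas. Compensating one quantization error in another coefficient is noise shaping, developed for general frames by Boufounos and Oppenheim [5]. Multiplying trailing digits by a slope computed from leading digits underlies bipartite function tables [6]. The two-sensor code uses the family of lines in Keich's version of the Besicovitch construction [7].

The converse starts from the product structure of protocol transcripts [8]. Its pair counting is in the spirit of Córdoba's Kakeya estimate [9], and Lemma 3 is a Cauchy–Schwarz argument of the kind used in [10]. The distinction between additive and curved functions comes from web geometry and the Elekes–Rónyai problem; see Raz and Zahl [11]. We prove all the estimates that we need.

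### B. Codes

Let $N\ge2$ and let $X=(X_1,\dots,X_N)$ have density $f$ on $[0,1]^N$. Sensor $n$ observes $X_n$. A *code* begins with a fixed finite schedule of chat messages. Each message has a sender, a set of listeners and a finite alphabet. It is a measurable function of the sender's observation and what the sender has heard. The sequence of all chat messages is the *transcript* $T$.

Sensor $n$ then sends an uplink message $M_n$, one of $K_n$ symbols, which depends on $X_n$ and what it has heard. The fusion center sees only $M=(M_1,\dots,M_N)$ and outputs $\psi(M)$. The distortion is
$$D=\mathrm E\,|g(X)-\psi(M)|^2 .$$

A $(K,L)$ code has $\prod_nK_n\le K$, and the product of its chat alphabet sizes is at most $L$. A broadcast is thus counted once, however many sensors hear it. We distinguish two subclasses.

- A code is *acyclic* if it sends one point-to-point message on each edge of a directed acyclic graph, each sensor speaking after all its parents. This is conditions C1–C2 of [1].
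- A code is *transparent* if $T$ is a function of $M$. By induction along the graph, conditions C1–C4 of [1] imply transparency.

Subscripts on $g$ denote partial derivatives, and $|A|$ is the Lebesgue measure of a set $A$. In Theorem 2 and its proof, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $N$, $f$ and $g$.

### C. High-Resolution Theory of Transparent Chatting

Fix an acyclic graph. Call the messages of [1] *labels*, and let $B_n$ be the tuple of labels received by Sensor $n$. It selects a codebook size $K_n=K_n(B_n)$ and an increasing compressor $c_n(\cdot|B_n)$ from $[0,1]$ onto itself. The derivative $\lambda_n(\cdot|B_n)$ of the compressor is the point density. Outgoing labels are functions of $(M_n,B_n)$. Put
$$G_n=\frac{g_n(X)}{K_n\,\lambda_n(X_n|B_n)} .$$
Under the regularity conditions MF1–MF3 of [1], Theorem 1 of that paper states that
$$D\simeq\frac1{12}\sum_n\mathrm E[G_n^2], \tag{1}$$
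where $\simeq$ means that the ratio tends to one as the codebooks grow. Conditioning on $(X_n,B_n)$ gives the form with conditional sensitivity profiles used there.

### D. Curved Computations

For Theorem 2 we assume:

- **S1.** The function $g$ is $C^3$ near $[0,1]^N$, and no $g_n$ vanishes on the cube.
- **S2.** The density $f$ is bounded below on the cube by a positive constant.

The sources may be dependent. For $i\ne j$, define
$$\kappa_{ij}=\frac{g_{ij}}{g_ig_j}.$$

**Definition 1.** The function $g$ is *curved* if there is a point of the cube at which, for every $j$, the $N$ vectors $\nabla g$ and $\nabla\kappa_{ij}$, $i\ne j$, are linearly independent. It is *additive* if $g(x)=\Phi(\sum_n\phi_n(x_n))$ for Lipschitz functions $\Phi,\phi_1,\dots,\phi_N$.

For $N=2$ we have $g_1\partial_2\kappa_{12}-g_2\partial_1\kappa_{12}=\partial_1\partial_2\log|g_2/g_1|$. So $g$ is curved exactly when its Blaschke curvature is not identically zero. An example is $x_1+x_2+x_1^2x_2$.

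For $N\ge3$, an example is $\sum_nx_n+\sum_{i<j}x_ix_j$. At the origin, a vector $u$ orthogonal to the $N$ gradients satisfies $\sum_nu_n=0$ and $u_i=-u_j$ for all $i\ne j$, so $u=0$.

Curved functions are open and dense in the $C^3$ topology among those satisfying S1. Openness is clear. For density, fix a point $p$ and add $\sum_{i\ne j}\alpha_{ij}(x_i-p_i)^2(x_j-p_j)$ to $g$. The $j$th determinant in Definition 1, evaluated at $p$, is a polynomial in the coefficients. Set $\alpha_{ij}=\tau$ for this $j$ and all $i\neq j$, and set the other coefficients to zero. The coefficient of $\tau^{N-1}$ is then a nonzero multiple of $g_j(p)$. Hence the product of the $N$ determinants is a nonzero polynomial, and it is nonzero for some arbitrarily small coefficients.

## III. Performance and Design of Hidden Chatting

We first enlarge the codes of Section II-C. Besides its label, edge $(i,n)$ now carries a *digit* $e_{i\to n}$ with $q_{i\to n}\ge1$ possible values. Given weight functions $a_{i\to n}$, Sensor $n$ computes
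$$V_n=K_nc_n(X_n|B_n)+\sum_{i:\,i\to n}a_{i\to n}(X_n|B_n)\,e_{i\to n}.$$
It sends $M_n=\lfloor V_n\rfloor$, clipped to $\{0,\dots,K_n-1\}$. Labels are formed as before, so the fusion center can compute
$$\hat X_n=c_n^{-1}\big((M_n+\tfrac12)/K_n\,\big|\,B_n\big).$$

The outgoing digits describe $U_n=V_n-\lfloor V_n\rfloor$. List the children of $n$ as $j_1,\dots,j_r$, and put $P_0=1$ and $P_l=q_{n\to j_1}\cdots q_{n\to j_l}$. Define
$$U_n^{(l)}=\frac{\lfloor P_lU_n\rfloor+1/2}{P_l},\qquad e_{n\to j_l}=U_n^{(l)}-U_n^{(l-1)},$$
$$\sigma_{n\to j_l}^2=\frac{P_{l-1}^{-2}-P_l^{-2}}{12},\qquad \Lambda_n=P_r .$$

**Theorem 1.** *Let $g$ be Lipschitz and let $f$ be any density on $[0,1]^N$. Fix the acyclic graph, the label and digit alphabets, continuous positive point densities, and $C^1$ weights on $[0,1]$. As the smallest codebook size $K_{\min}$ tends to infinity,*
$$D=\sum_n\frac{\mathrm E[G_n^2]}{12\Lambda_n^2}+\sum_{n\to j}\sigma_{n\to j}^2\,\mathrm E\Big[\big(G_n-a_{n\to j}(X_j|B_j)\,G_j\big)^2\Big]+o(K_{\min}^{-2}). \tag{2}$$
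*This holds for both decoders $g(\hat X)$ and $\mathrm E[g(X)\mid M]$.*

*Proof.* See Appendix A. ∎

With all $q_{n\to j}=1$, formula (2) becomes (1). In general, each edge poses a separate least-squares problem for its weight. A child can cancel its parent's error to the extent that it can predict $G_n/G_j$.

This suggests that chat must carry both the residual and enough coarse information to use it. The next theorem shows that no code avoids the second expense when $g$ is curved.

For a class of codes, let $D^*(K,L)$ be the infimum of $D$ over its $(K,L)$ codes. The infimum includes the choice of graph or schedule and the division of both budgets. Define the *gain* $\Gamma$ of the class by
$$D^*(K,L)=(K\Gamma)^{-2/N}.$$
Up to an additive constant, $\log_2\Gamma$ is the number of uplink bits saved by chatting. Write $\Gamma_{\rm tr}$, $\Gamma_{\rm ac}$ and $\Gamma_{\rm all}$ for transparent, acyclic and unrestricted codes.

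**Theorem 2.** *Assume S1 and S2. The following hold uniformly for $1\le L\le K^{1/(5N)}$.*

*(a) $\Gamma_{\rm tr}\asymp1$.*

*(b) If $g$ is curved, then*
$$L^{1/2}\lesssim\Gamma_{\rm ac}\lesssim L^{1/2}(\log2L)^{(N-1)/2}.$$
*For $N=2$ the upper bound is attained: $\Gamma_{\rm ac}\asymp(L\log2L)^{1/2}$.*

*(c) If $g$ is curved and $N\ge3$, then*
$$\Gamma_{\rm all}\asymp L^{(2N-2)/(3N-2)}.$$
*If $g$ is curved and $N=2$, then $(L\log 2L)^{1/2}\lesssim\Gamma_{\rm all}\lesssim L^{1/2}\log2L$.*

*(d) If $g$ is additive, then $\Gamma_{\rm ac}\asymp\Gamma_{\rm all}\asymp L$.*

Appendix B proves the upper bounds on $\Gamma$. The rest of this section proves the lower bounds.

Uniform quantization without chat gives $\Gamma\gtrsim1$. This settles the lower bound in (a) and all cases with bounded $L$, so assume that $L$ is large.

Each design below has an integer parameter $q$ and a step $\delta$. Provided $\delta q^4$ is small, its error is $O(\delta)$ at every point of the cube. It uses $O(\delta^{-N}/H)$ uplink tuples for a stated $H=H(q)\ge1$.

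Take $q$ as large as the design's chat bound allows, and then choose $\delta$ to make its uplink bound equal to $K$. In every design $q\lesssim L$ and $\delta\lesssim K^{-1/N}\le L^{-5}$, so $\delta q^4$ is indeed small. We obtain $D\lesssim(KH)^{-2/N}$, that is, $\Gamma\gtrsim H$.

### A. Acyclic Design

Divide $[0,1]$ into $q$ equal intervals, and let $z_n$ be the midpoint of the one containing $x_n$. Each Sensor $n<N$ rounds $x_n$ to a point $\hat x_n\in\delta q\mathbb Z$ and uplinks it. It sends Sensor $N$ both $z_n$ and the value $e_n$ of $\hat x_n-x_n$ rounded to $\delta\mathbb Z$. This message has $O(q^2)$ values.

With $z=(z_1,\dots,z_{N-1},x_N)$, Sensor $N$ rounds
$$x_N-\sum_{n<N}\frac{g_n(z)}{g_N(z)}\,e_n$$
to $\hat x_N\in\delta\mathbb Z$ and uplinks it. The decoder outputs $g(\hat x)$. Since $|e_n|\lesssim\delta q$ and $|x-z|\lesssim1/q$,
$$g(\hat x)-g(x)=\sum_{n<N}e_n\Big(g_n(x)-g_N(x)\frac{g_n(z)}{g_N(z)}\Big)+O(\delta+\delta^2q^2)=O(\delta).$$
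There are $O(q^{2N-2})$ transcripts and $H=q^{N-1}$. Hence $\Gamma_{\rm ac}\gtrsim L^{1/2}$.

For additive $g$ the coarse information is unnecessary. Let $k_n$ be the integer nearest to $\phi_n(x_n)/\delta$. Each Sensor $n<N$ uplinks $\lfloor k_n/q\rfloor$ and sends $k_n\bmod q$ to Sensor $N$. Sensor $N$ uplinks $k_N$ plus these remainders. The decoder recovers $\sum_nk_n$ and outputs $\Phi(\delta\sum_nk_n)$. There are $q^{N-1}=H$ transcripts, which gives the lower bound in (d).

### B. Interactive Design

Interaction lets each sensor apply the part of the correction that depends on its own fine position. For $n<N$, the uplink value $\hat x_n$ is now $x_n$ rounded to $\delta q^2\mathbb Z$. There are three rounds of chat.

*Round 1.* Every sensor broadcasts its midpoint $z_n$. Put $z=(z_1,\dots,z_N)$ and $d=x-z$.

*Round 2.* Each Sensor $n<N$ broadcasts the value $e_n$ of $\hat x_n-x_n$ rounded to $\delta q\mathbb Z$. All sensors compute
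$$e_N=-\sum_{n<N}\frac{g_n(z)}{g_N(z)}e_n,\qquad b_n=-\frac{1}{g_n(z)}\sum_{k=1}^Ng_{nk}(z)e_k\quad(1\le n\le N).$$
Thus $\nabla g(z)\cdot e=0$ and $|e|,|b|\lesssim\delta q^2$.

*Round 3.* Each Sensor $n<N$ broadcasts the value $e'_n$ of $\hat x_n-x_n-e_n-b_nd_n$ rounded to $\delta\mathbb Z$. This value is $O(\delta q)$.

Sensor $N$ defines $e'_N$ by $\nabla g(z)\cdot e'=0$. It rounds $x_N+e_N+b_Nd_N+e_N'$ to $\hat x_N\in\delta\mathbb Z$ and uplinks it. The decoder outputs $g(\hat x)$.

For every $n$ we have $\hat x_n-x_n=e_n+b_nd_n+e'_n+O(\delta)$. Taylor expansion about $z$, with $|d|\lesssim1/q$, gives
$$
\begin{aligned}
\nabla g(x)\cdot e&=-\sum_ng_n(z)b_nd_n+O(\delta),\\
\sum_ng_n(x)b_nd_n&=\sum_ng_n(z)b_nd_n+O(\delta),\\
\nabla g(x)\cdot e'&=O(\delta).
\end{aligned}
$$
Adding these shows that $g(\hat x)-g(x)=O(\delta+\delta^2q^4)=O(\delta)$.

The protocol has $3N-2$ messages, each with $O(q)$ values, and $H=q^{2N-2}$. Hence $\Gamma_{\rm all}\gtrsim L^{(2N-2)/(3N-2)}$.

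### C. A Besicovitch Design for Two Sensors

The correction applied by Sensor 2 may contain any offset that the decoder can remove. We choose offsets that make many corrections coincide.

Let $q=2^r$ with $r\ge2$, and let $\rho=g_1/g_2$. Sensor 1 rounds $x_1$ down to $\hat x_1\in\delta q^2\mathbb Z$ and uplinks it. Define
$$z=\frac{\lfloor q\hat x_1\rfloor}{q},\qquad a=\frac{\lfloor q^2(\hat x_1-z)\rfloor}{q}=\sum_{i=1}^r\epsilon_i2^{-i},\qquad b=\sum_{i=1}^r\epsilon_i2^{-i}\frac ir,$$
where $\epsilon_i\in\{0,1\}$. The decoder knows these three numbers. Also put $s=\lfloor(x_1-\hat x_1)/\delta\rfloor/(2q^2)\in[0,\frac12)$. Then
$$x_1=z+a/q+O(q^{-2}),\qquad x_1-\hat x_1=2\delta q^2s+O(\delta).$$
Sensor 1 sends $(z,s,\ell)$ to Sensor 2, where $\ell$ is $as-b$ rounded to $q^{-1}\mathbb Z$.

To count these messages, fix $s$ and choose $j$ with $(j-1)/r\le s<j/r$. In
$$as-b=\sum_{i=1}^r\epsilon_i2^{-i}(s-i/r),$$
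the terms with $i\ge j$ are nonpositive. Their total magnitude is at most $\sum_{i\ge j}2^{-i}(i-j+1)/r\le 2^{2-j}/r$. So $as-b$ lies in one of $2^{j-1}$ intervals of length $2^{2-j}/r$. Since $2^j\le2\sqrt q$, the number of values of $\ell$ is at most $2q/r+2^j\lesssim q/r$. There are therefore $O(q^4/r)$ chat messages.

Sensor 2 rounds
$$x_2+2\delta q^2s\,\rho(z,x_2)+2\delta q\,\ell\,\partial_1\rho(z,x_2)$$
to $\hat x_2\in\delta\mathbb Z$ and uplinks it. The decoder forms $\tilde x_2=\hat x_2+2\delta q\,b\,\partial_1\rho(z,\hat x_2)$. Using $|\hat x_2-x_2|\lesssim\delta q^2$, we get
$$
\begin{aligned}
\tilde x_2-x_2&=2\delta q^2s\Big(\rho(z,x_2)+\frac aq\partial_1\rho(z,x_2)\Big)+O(\delta+\delta^2q^3)\\
&=(x_1-\hat x_1)\rho(x)+O(\delta).
\end{aligned}
$$
The output $g(\hat x_1,\tilde x_2)$ thus has error $O(\delta+\delta^2q^4)=O(\delta)$. Here $H=q^2$ and $L\asymp q^4/\log q$, so $\Gamma_{\rm ac}\gtrsim(L\log2L)^{1/2}$. Since $\Gamma_{\rm all}\ge\Gamma_{\rm ac}$, all lower bounds in Theorem 2 are proved.

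## IV. Rate Allocation Between Chat and Uplinks

Suppose an uplink bit costs $1$, a chat bit costs $\alpha\ge0$, and the total budget is $C$.

**Corollary 1.** *Assume S1 and S2, and let $g$ be curved. If $R_c$ bits are allotted to chat, with $(5N+\alpha)R_c\le C$, then*
$$-\frac N2\log_2D^*=C+(\theta-\alpha)R_c+O(\log(2+R_c)).$$
*Here $\theta=0$ for transparent codes, $\theta=1/2$ for acyclic codes, and $\theta=(2N-2)/(3N-2)$ for unrestricted codes.*

*Proof.* Apply Theorem 2 with $L=2^{R_c}$ and $K=2^{C-\alpha R_c}$. ∎

Within this range, a large chat rate is profitable when $\alpha<\theta$ and harmful when $\alpha>\theta$. For three sensors the threshold is $1/2$ for acyclic chat and $4/7$ for interactive broadcasts.

Some restriction on $L$ is necessary. When $L\asymp K^{N-1}$, one sensor can collect all observations to accuracy $O(1/K)$ and uplink the function value. This gives $\Gamma_{\rm ac}\gtrsim L$ even for curved $g$.

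## V. Sum Computation

For a sum of independent uniform sources, Theorem 1 gives the best possible constant on every acyclic graph.

**Corollary 2.** *Let $g(x)=\sum_nx_n$, with independent sources uniform on $[0,1]$. Fix an acyclic graph and its chat alphabets, and let $\Lambda_n$ be the product of the alphabet sizes on the edges leaving $n$. As $K_1,\dots,K_N\to\infty$ in fixed ratios, the least distortion over all acyclic codes on this graph satisfies*
$$D^*\simeq\sum_n\frac1{12K_n^2\Lambda_n^2}.$$

*Proof.* For achievability, use no labels and take $\lambda_n=1$ and $a_{n\to j}=K_j/K_n$. The second sum in (2) vanishes.

For the converse, number the sensors in topological order, and put $Y_n=\mathrm E[g(X)-\psi(M)\mid X_1,\dots,X_n]$. Martingale increments are orthogonal, so $D\ge\sum_n\mathrm E(Y_n-Y_{n-1})^2$.

Fix $X_1,\dots,X_{n-1}$. The estimate depends on $X_n$ only through the outputs of Sensor $n$, which take at most $K_n\Lambda_n$ values. By independence, $Y_n-Y_{n-1}$ equals $X_n$ minus a function of these outputs. Its mean square is at least $1/(12K_n^2\Lambda_n^2)$, the optimal distortion for a uniform source with that many levels. ∎

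With the same codebook sizes, the least value of (1) is $\sum_n1/(12K_n^2)$, whatever the chat alphabets.

## VI. Conclusions

Under S1 and S2, chat that the fusion center can reconstruct changes the fixed-rate distortion by at most a constant factor. Hidden chat reduces it by a power of the number of transcripts. For curved and additive functions with $L\le K^{1/(5N)}$, we have found that power for both acyclic and interactive broadcast networks.

Logarithmic gaps remain for acyclic networks with $N\ge3$ and interactive networks with $N=2$. We have not determined the optimum for larger $L$, for entropy-coded links, or for interactive chat among three or more sensors when each listener is charged separately. Functions with vanishing partial derivatives, such as the maximum, are outside Theorem 2.

## Appendix A: Distortion of Residual Chatting

We prove Theorem 1. Put $\delta=1/K_{\min}$ and number the sensors in topological order. Weights and digits are bounded and the point densities are bounded below, so $|X_n-\hat X_n|=O(1/K_n)$ everywhere. In particular, each cell $\{M=m\}$ has diameter $O(\delta)$.

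Call $m$ *interior* if every $m_n$ is farther than a sufficiently large constant from both ends of its range. A noninterior message requires $X$ to lie within $O(\delta)$ of the boundary. Such messages therefore contribute $o(\delta^2)$ to the distortion.

*Linearization.* Put $e_{n,0}=U_n-U_n^{(r)}$, so that $U_n-\frac12=e_{n,0}+\sum_je_{n\to j}$. For interior messages there is no clipping, and
$$K_n\big(c_n(X_n|B_n)-c_n(\hat X_n|B_n)\big)=U_n-\tfrac12-\sum_ia_{i\to n}e_{i\to n}.$$
A Lipschitz function is differentiable almost everywhere. By dominated convergence, $g(X)-g(\hat X)=Z+o(\delta)$ in $L^2$, where
$$Z=\sum_nG_ne_{n,0}+\sum_{n\to j}(G_n-a_{n\to j}G_j)\,e_{n\to j}.$$

*Distribution of the residuals.* Fix an interior $m$, which also fixes all labels. Let $\delta$ be small, and let $x_1,\dots,x_{n-1}$ be consistent with $m$. The digits entering Sensor $n$ are then fixed, and $V_n$ is increasing in $x_n$. The set where $M_n=m_n$ is an interval that $U_n$ maps bijectively onto $[0,1)$. The derivative of this map is $K_n\lambda_n(\hat x_n|B_n)(1+o(1))$, uniformly.

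Change variables successively from $x_N$ down to $x_1$. Under normalized Lebesgue measure on the cell, $U=(U_1,\dots,U_N)$ has density $1+o(1)$.

Because the cells shrink uniformly, the cell averages of any fixed integrable function converge to it in $L^1$. This follows by approximation with continuous functions. Applying it to $f$ shows that $(M,U)$ is within $o(1)$ in total variation of $M$ paired with an independent uniform vector.

Each coefficient of $Z/\delta$ is one of finitely many fixed bounded functions of $X$, selected by $M$, times a bounded function of $M$. By the same fact, it can be replaced by its cell average with $L^2$ error $o(1)$.

*Second moments.* For a uniform vector $U$, the variables $e_{n\to j}$ and $e_{n,0}$ are martingale increments for each $n$ and are independent across $n$. They are therefore centered and uncorrelated, with variances $\sigma_{n\to j}^2$ and $1/(12\Lambda_n^2)$. Since $Z/\delta$ is bounded, $\mathrm E Z^2$ is given by (2), and $\mathrm E[Z\mid M]=o(\delta)$ in $L^2$.

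The first conclusion proves (2) for the decoder $g(\hat X)$. The second shows that $\mathrm E[g(X)\mid M]-g(\hat X)=o(\delta)$ in $L^2$, which proves it for the other decoder. ∎

## Appendix B: Converse for Arbitrary Codes

We prove the upper bounds in Theorem 2. Two inputs with the same transcript can exchange coordinates without changing that transcript. Their two uplink tuples therefore determine the decoder's output at all $2^N$ mixed inputs. When $g$ is curved, these outputs locate the two inputs accurately, which limits the measure of such pairs.

### A. Cells

Fix a closed cube $Q=\prod_nQ_n\subseteq[0,1]^N$ of positive volume, depending only on $g$. For curved $g$ it is chosen in Lemma 2. From now on all inputs are restricted to $Q$.

Let $A_{t,n}$ be the set of $x_n\in Q_n$ consistent with Sensor $n$'s messages in transcript $t$. By induction on the schedule,
$$\{T=t\}=A_t:=\prod_nA_{t,n}.$$
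On $A_t$, the message $M_n$ depends only on $x_n$. Thus each *cell* $\{T=t,M=m\}$ is a product whose $n$th factor depends only on $(t,m_n)$. Let $\xi_n(t,m_n)$ be the centroid of this factor, or any point of $Q_n$ if the factor is null. Write $\xi(t,m)$ for the resulting point of $Q$.

**Lemma 1.** *Let $\varepsilon=2^{-N-4}$. For every code there is $\delta\asymp\sqrt D$ such that*
$$W=\{x\in Q:\ |g(x)-\psi(M(x))|\le\delta,\ \ |x-\xi(T(x),M(x))|\le\delta\}$$
*satisfies $|Q\setminus W|\le\varepsilon|Q|$.*

*Proof.* By S2, $\int_Q|g-\psi(M)|^2\lesssim D$. Fix a cell and all coordinates except $x_n$. By S1, changing $x_n$ by $h$ changes $g$ by at least a constant times $|h|$.

A variance is half the mean squared difference of two independent copies. So the variance of $g$ along this fiber is at least a constant times the variance of $x_n$. The mean of $|g-\psi(m)|^2$ is no smaller than the variance of $g$. Integrating and summing gives $\int_Q|x-\xi|^2\lesssim D$. Markov's inequality completes the proof. ∎

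Put $\beta=K\delta^N$. The gain of the code, $1/(KD^{N/2})$, is comparable to $1/\beta$, so we need lower bounds on $\beta$.

Every cell meets $W$ in measure at most $(2\delta)^N$. There are at most $KL$ cells, so $\beta\gtrsim1/L$. A transparent code has at most $K$ nonempty cells, so then $\beta\gtrsim1$. This finishes (a) and (d).

For the rest of the proof, $g$ is curved. We may assume $\beta\le1$, since otherwise there is nothing to prove. Then
$$\delta\le K^{-1/N}\le L^{-5}. \tag{3}$$

### B. Recovering Two Inputs from Mixed Values

For $S\subseteq\{1,\dots,N\}$ and a pair $(x,y)$, let $x^S$ have coordinates $y_n$ for $n\in S$ and $x_n$ otherwise. We use the same notation for pairs of message tuples. If $x,y\in A_t$ have messages $m,\tilde m$, then $x^S\in A_t$ has message $m^S$.

Let $\mathcal S_j$ consist of the empty set, all singletons, and all pairs containing $j$. Put $w=y-x$ and
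$$\Delta_i=g(x^{\{i\}})-g(x),\qquad \Delta_{ij}=g(x^{\{i,j\}})-g(x^{\{i\}})-g(x^{\{j\}})+g(x).$$
The ratios $\Delta_i/w_i$ and $\Delta_{ij}/(w_iw_j)$ are averages of $g_i$ over a segment and of $g_{ij}$ over a rectangle. By S1, $|\Delta_i|\asymp|w_i|$, and $\hat\kappa_{ij}=\Delta_{ij}/(\Delta_i\Delta_j)$ extends to a bounded $C^1$ function of $(x,y)$. It equals $\kappa_{ij}(x)$ when $y=x$. Define
$$\Psi_j(x,y)=\Big(g(x),\ (\hat\kappa_{ij})_{i\ne j},\ (\Delta_i)_{i=1}^N\Big)\in\mathbb R^{2N}.$$

**Lemma 2.** *The cube $Q$ can be chosen so that every $\Psi_j$ is bi-Lipschitz on $Q\times Q$. Suppose also that two pairs $(x,y)$ and $(x',y')$ in $Q\times Q$ satisfy $g(x^S)-g(x'^S)=O(\delta)$ for all $S\in\mathcal S_j$. Then their images under $\Psi_j$ differ by $O(\delta/|w_iw_j|)$ in coordinate $\hat\kappa_{ij}$, and by $O(\delta)$ in the other $N+1$ coordinates.*

*Proof.* By continuity, the point $p$ of Definition 1 may be taken in the interior. Use coordinates $(x,w)$. At $(p,0)$, the block $(\Delta_i)$ has derivative zero in $x$ and $\operatorname{diag}(g_i(p))$ in $w$. The other block has invertible derivative in $x$ by Definition 1. The inverse function theorem gives the first claim.

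For the second, $g(x)$, $\Delta_i$ and $\Delta_{ij}$ differ from their primed versions by $O(\delta)$. Hence
$$(\hat\kappa_{ij}-\hat\kappa'_{ij})\Delta_i\Delta_j=\Delta_{ij}-\Delta'_{ij}+\hat\kappa'_{ij}(\Delta'_i\Delta'_j-\Delta_i\Delta_j)=O(\delta).\qquad∎$$

**Lemma 3.** *Let $A=\prod_nA_n\subseteq[0,1]^N$ have positive measure, and let $F\subseteq A$ have measure $\eta|A|>0$. There are $x,y\in A$ such that $x^S\in F$ for all $S\in\mathcal S_N$ and*
$$|w_iw_N|\gtrsim\eta^3|A|\qquad(i<N).$$

*Proof.* Use normalized Lebesgue measure on each factor, and let $\mu$ be the product measure on the first $N-1$ factors. Let $F_s$ be the slice of $F$ at $x_N=s$. By Cauchy–Schwarz, the mean of $\mu(F_s\cap F_{s'})$ over $s,s'\in A_N$ is at least $\eta^2$.

Pairs with $|s-s'|\le\eta|A_N|/4$ contribute at most $\eta^2/2$ to this mean. So some $s,s'$ farther apart than this have $\mu(J)\ge\eta^2/2$, where $J=F_s\cap F_{s'}$.

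For each $i<N$, consider the points of $J$ whose line in direction $i$ meets $J$ in normalized measure below $\eta^2/(2N)$. They have $\mu$-measure at most $\eta^2/(2N)$. Some $(x_1,\dots,x_{N-1})\in J$ avoids all $N-1$ of these sets. Its $i$th line contains a point of $J$ whose coordinate $y_i$ satisfies $|y_i-x_i|\ge\eta^2|A_i|/(5N)$.

Take $x_N=s$ and $y_N=s'$, and use $|A_i||A_N|\ge|A|$. ∎

### C. Localizing the Uplink Messages

Encoders may reuse a message at distant inputs. The next lemma shows that this happens only on a small set. Call $t$ *heavy* if $|A_t|\ge\varepsilon|Q|/L$.

**Lemma 4.** *There is $W^*\subseteq W$ with $|Q\setminus W^*|\le4\varepsilon|Q|$ such that every point of $W^*$ has a heavy transcript. Each nonempty fiber $W^*\cap\{M=m\}$ has measure $\gtrsim1/K$ and diameter $\lesssim1/L$.*

*Proof.* Let $u=C_0\delta L^4$, with $C_0$ a constant to be chosen. For heavy $t$ and any $t'$, let $F_{t,t'}$ consist of those $x\in W\cap A_t$ for which the cell $(t',M(x))$ meets $W$ and
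$$|x-\xi(t',M(x))|>u.$$
We claim that $|F_{t,t'}|<\varepsilon|A_t|/L$.

Otherwise, Lemma 3 gives $x,y\in A_t$ with $x^S\in F_{t,t'}$ for all $S\in\mathcal S_N$ and $|w_iw_N|\gtrsim L^{-4}$ for $i<N$. Let $m,\tilde m$ be their messages, and put $x'=\xi(t',m)$ and $y'=\xi(t',\tilde m)$. Since $\xi$ is defined coordinatewise, $x'^S=\xi(t',m^S)$.

For $S\in\mathcal S_N$, the point $x^S$ lies in $W$ and the cell $(t',m^S)$ meets $W$. So both $g(x^S)$ and $g(x'^S)$ equal $\psi(m^S)+O(\delta)$. Lemma 2 gives $|x-x'|\lesssim\delta L^4$, with a constant independent of $C_0$. For large $C_0$ this contradicts $x\in F_{t,t'}$, which proves the claim.

Remove from $W$ the inputs whose transcripts are not heavy, and then the union of the sets $F_{t,t'}$. Each step removes measure at most $\varepsilon|Q|$. If two remaining points $x,x''$ have the same message $m$, then $|x-\xi(T(x''),m)|\le u$. Hence $|x-x''|\le u+\delta\lesssim1/L$ by (3).

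Finally, remove every remaining fiber of measure below $\varepsilon|Q|/K$. This removes at most another $\varepsilon|Q|$. ∎

Consider a box with sides $O(v_n)$, where every $v_n\gtrsim1/L$. The fibers meeting it are disjoint and lie in a box of volume $O(\prod_nv_n)$. Therefore
$$\#\{\text{fibers of }W^*\text{ meeting the box}\}\lesssim K\prod_nv_n. \tag{4}$$

### D. Counting Pairs with a Common Transcript

Draw $x$ uniformly from $Q$, set $t=T(x)$, and draw $y$ uniformly from $A_t$, independently given $t$. Call this law $\nu$. Since $A_t$ is a product, each $x^S$ is uniform on $Q$.

Let $\Omega$ be the event that all $2^N$ points $x^S$ lie in $W^*$ and that $|w_n|\ge\varepsilon|A_{t,n}|/2$ for every $n$. By the union bound,
$$\nu(\Omega)\ge1-2^N\cdot4\varepsilon-N\varepsilon\ge\tfrac12. \tag{5}$$
On $\Omega$ the transcript is heavy. So $|w_n|\gtrsim1/L$, and the density of $\nu$ is $1/(|Q||A_t|)\lesssim L$.

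Split $\Omega$ into classes $\Omega_v$ according to $v_n/2<|w_n|\le v_n$, where each $v_n\in\{1,\frac12,\frac14,\dots\}$ and $v_n\gtrsim1/L$. Put $V=\prod_nv_n$ and $s=\max_nv_n$. We claim that
$$\nu(\Omega_v)\lesssim L\beta\,\min\{V,\ \beta s^{2-N}\}. \tag{6}$$

For the first bound, fix $x$. By (4), the message of $y$ has $O(KV)$ possible values. The transcript of $y$ is fixed, so each value confines $y$ to measure $O(\delta^N)$. Hence $\nu(\Omega_v)\lesssim L\cdot KV\cdot\delta^N=L\beta V$.

For the second bound, let $m,\tilde m$ be the messages of $x,y$. There are at most $K$ choices of $m$, and each locates $x$ to within $O(1/L)$. By (4), there are $O(K^2V)$ possible pairs $(m,\tilde m)$.

Fix one such pair, and choose $j$ with $v_j=s$. Every corresponding $(x,y)\in\Omega_v$ satisfies $|g(x^S)-\psi(m^S)|\le\delta$ for all $S$, *whatever its transcript*. By Lemma 2, the images of these pairs under $\Psi_j$ lie in a box of volume
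$$O\Big(\delta^{N+1}\prod_{i\ne j}\frac{\delta}{v_iv_j}\Big)=O\Big(\frac{\delta^{2N}}{Vs^{N-2}}\Big).$$
The inverse of $\Psi_j$ is Lipschitz, so the set of pairs obeys the same volume bound. Multiplying by $K^2V$ and by the density bound $L$ gives $\nu(\Omega_v)\lesssim L\beta^2s^{2-N}$. This proves (6).

*Acyclic codes.* Some sensor $n$ sends no chat, so $A_{t,n}=Q_n$ for all $t$. Then $v_n\gtrsim1$ and $s\gtrsim1$ in every nonempty class, and there are $O((\log2L)^{N-1})$ such classes. From (5) and (6),
$$1\lesssim L\beta^2(\log2L)^{N-1}.$$
This is the upper bound in (b).

*Unrestricted codes with $N=2$.* There are $O((\log2L)^2)$ classes, each of probability $O(L\beta^2)$. Hence $1/\beta\lesssim L^{1/2}\log2L$.

*Unrestricted codes with $N\ge3$.* Put $s_0=\beta^{1/(2N-2)}$. By the first bound in (6), the classes with $s\le s_0$ have total probability $O(L\beta s_0^N)$.

For the other classes, use $\min\{a,b\}\le a^{1/5}b^{4/5}$. The sum of $V^{1/5}$ over dyadic vectors with maximum $s$ is $O(s^{N/5})$. These classes therefore have total probability at most a constant times
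$$L\beta^{9/5}\sum_{\text{dyadic }s>s_0}s^{(8-3N)/5}\lesssim L\beta^{9/5}s_0^{(8-3N)/5}=L\beta s_0^N,$$
because $8-3N<0$. Now (5) gives
$$1\lesssim L\beta s_0^N=L\beta^{(3N-2)/(2N-2)}.$$
This is the upper bound in (c), and it completes the proof of Theorem 2. ∎
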